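\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\eq}{\triangleq}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\e}{\varepsilon}
\newcommand{\Eu}{\underline{E}}
\newcommand{\Eh}{\widehat{E}}
\newcommand{\Ex}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The Random Coding Bound for Threshold Decoding in Group Testing
Is Not Tight for $\tau\ge 1/2$, nor, When $s$ Is Large, for $\tau\ge 0.41/s$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $N$ non-adaptive disjunctive tests be applied to $t=\lfloor 2^{RN}\rfloor$
elements. The threshold rule declares that there are at most $s$ defectives if at
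most $\tau N$ tests are positive. D'yachkov, Vorobyev, Polyanskii and Shchukin
bounded its error exponent from below by means of random constant-weight codes.
We give a new lower bound, also independent of $R$. It is strictly larger than
theirs for every $s\ge2$ and $1/2\le\tau<1$, and for every sufficiently large $s$
and $0.41/s\le\tau<1$. If $1/s\ll\tau\ll1$, the asymptotic gain is a factor of at
least $1.29$. We also prove a converse for codes of rate $R\ge s^{-2}$ whose
codewords have weight at most $\tau N/s$: for $\tau=c/s$ and $s\to\infty$, such
codes cannot exceed the earlier bound by more than $o(s^{-2})$. We do not improve
the maximum of the earlier bound over $\tau$.
\end{abstract}

\section{Statement of Problem}

Fix integers $N\ge2$ and $2\le s<t$, and put $[N]\eq\{1,\dots,N\}$. A \emph{code}
of length $N$ and size $t$ is a binary $(N\times t)$-matrix $X$. Its rows describe
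the tests, and its columns $\x(1),\dots,\x(t)$ are the \emph{codewords}. The
\emph{weight} $|\x|$ of a binary vector is the number of its ones. If $\S\subset[t]$
is the set of defective elements, the test outcomes form the vector
$\x(\S)\eq\bigvee_{j\in\S}\x(j)$.

\subsection{Hypothesis Test}

We have to choose between $H_0:|\S|\le s$ and $H_1:|\S|\ge s+1$. The
\emph{threshold rule} of~\cite{acct} accepts $H_0$ if and only if $|\x(\S)|\le T$.
Sets of equal size are taken to be equally likely, and the distribution of $|\S|$
is unknown. Since $|\x(\S)|$ is monotone in $\S$, the two conditional error
probabilities are largest at $|\S|=s$ and $|\S|=s+1$. So the worst-case error
probability of $X$ is
\begin{equation}\label{err}
\e_s(T,X)\eq\max\bigl\{\Pr\{|\x(\S_s)|>T\},\ \Pr\{|\x(\S_{s+1})|\le T\}\bigr\},
\end{equation}
where $\S_n$ is a uniformly random $n$-subset of $[t]$.

\subsection{Error Exponents}

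\begin{definition}[\cite{acct}]
For $0<\tau<1$ and $R>0$, the \emph{error exponent} of the threshold rule is
$$
E_s(\tau,R)\eq\varlimsup_{N\to\infty}
\frac{-\log_2\min_X\e_s(\lfloor\tau N\rfloor,X)}{N}\in[0,\infty],
$$
where $X$ runs over the codes of length $N$ and size $\lfloor2^{RN}\rfloor$.
\end{definition}

\begin{definition}
A code is \emph{light} for the threshold $T$ if all its codewords have weight at
most $T/s$. The exponent $E^*_s(\tau,R)$ is defined like $E_s(\tau,R)$, with the
minimum taken over light codes only.
\end{definition}

A light code never rejects a true hypothesis $H_0$. The optimal parameters listed
in~\cite[Table~1]{acct} correspond to codewords of weight $\tau N/s$.

\section{Bounds on Error Exponents}

Throughout, $Q$ is the relative weight of a codeword, and
$$
p\eq1-Q,\qquad h(Q)\eq-Q\log_2Q-p\log_2p,\qquad S_n(y)\eq1+y+\dots+y^{n-1}.
$$
For $Q<\tau<nQ$, let $y_n\in(0,1)$ be the root of $QS_n(y)=\tau$.
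Following~\cite{d15}, put
$$
\A(n,Q,\tau)\eq(1-\tau)\log_2(1-\tau)+\tau\log_2\frac{Qy_n^n}{1-y_n}
+nQ\log_2\frac{1-y_n}{y_n}+nh(Q).
$$
For $\tau>nQ$, put $\A(n,Q,\tau)\eq\infty$. Finally, let
$$
\I\eq(Q_-,Q_+),\qquad Q_-\eq1-(1-\tau)^{1/(s+1)},\qquad Q_+\eq1-(1-\tau)^{1/s}.
$$
In suprema over $\I$ we omit the point $Q=\tau/s$. This does not change the
following bound.

\begin{theorem}[\cite{acct}]\label{thOld}
For every $R>0$,
$$
E_s(\tau,R)\ge\Eu_s(\tau)\eq\sup_{Q\in\I}\ \min_{n\in\{s,s+1\}}\A(n,Q,\tau).
$$
Moreover, $\max_\tau\Eu_s(\tau)\ge(1+o(1))\log_2e/(4s^2)$ as $s\to\infty$.
\end{theorem}

The subsequent paper~\cite{tsp} uses the same ensemble and adds a converse for
arbitrary decision rules, which gives $E_s(\tau,R)\le1/s$ for $R>1/s$. We know of
no published lower bound, valid for all $R$, that exceeds $\Eu_s(\tau)$.

To state the new bound, take an integer $k\ge2$ and a real $\delta$ with
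$|\delta|\le\max\{Q,p\}^{-k}$, and put
\begin{equation}\label{G}
G_n\eq\sum_{j=0}^n\binom nj\delta^j
\left(\frac{Q(p-y_n)^j+(p-y_n)(-Q)^j}{1-y_n}\right)^{k},
\qquad
\B_n\eq\A(n,Q,\tau)-\frac{\log_2G_n}{k}.
\end{equation}
For $\tau>nQ$, put $\B_n\eq\infty$. Define
\begin{equation}\label{new}
F_s(\tau)\eq\sup_{Q\in\I,\,k,\,\delta}\min\{\B_s,\B_{s+1}\},
\qquad
\Eh_s(\tau)\eq\sup_{0<\theta\le\tau}\frac{1-\tau}{1-\theta}\,F_s(\theta).
\end{equation}
The choices $\theta=\tau$ and $\delta=0$ show that
$\Eh_s(\tau)\ge F_s(\tau)\ge\Eu_s(\tau)$. We also need the function
$$
\Phi(c)\eq c\ln\frac2c-c+\frac{c^2}2\quad(0<c\le2),\qquad \Phi(c)\eq0\quad(2<c\le\infty).
$$
It has a unique maximum point $c_*=0.4063\ldots$, the root of $\ln(2/c)=2-c$ in
$(0,1)$. The maximum is $\kappa\eq\Phi(c_*)=0.3238\ldots$

\begin{theorem}\label{thMain}
\textnormal{\textbf{1.}}
For all $s\ge2$, $0<\tau<1$ and $R>0$, we have $E_s(\tau,R)\ge\Eh_s(\tau)$.

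\textnormal{\textbf{2.}}
For all $s\ge2$ and $1/2\le\tau<1$, we have $\Eh_s(\tau)>\Eu_s(\tau)$.

\textnormal{\textbf{3.}}
For every $c>c_*$ there is $s_0$ such that $\Eh_s(\tau)>\Eu_s(\tau)$ whenever
$s\ge s_0$ and $c/s\le\tau<1$.

\textnormal{\textbf{4.}}
If $s\to\infty$, $\tau\to0$ and $s\tau\to\infty$, then
$\Eh_s(\tau)\ge(4\kappa-o(1))\Eu_s(\tau)$, where $4\kappa=1.295\ldots$
\end{theorem}

Two devices enter~\eqref{new}. The elementary one is to add tests that contain all
elements, which gives the supremum over $\theta$. It proves Statement~4, and
Statement~3 for $\tau\le0.3$. The other is to bias the product of the centered
symbols in each block of odd length $k$. This lowers the probability of one error
and raises that of the other, by amounts governed by the $k$-th powers of two
covariances. We show that the favourable covariance has the larger modulus in the
remaining ranges of $\tau$.

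Building codewords from blocks goes back, in group testing, to Kautz and
Singleton~\cite{ks}. K\"orner and Marton~\cite{km} used an inner code to beat a
random coding bound for perfect hashing. The use of a parity structure to beat a
uniformly random construction is in the spirit of Thomason~\cite{th}.

The next theorem shows that light codes give no first-order improvement at
$\tau=c/s$. This includes the values $c\le c_*$ left out of Statement~3.

\begin{theorem}\label{thLight}
As $s\to\infty$, uniformly in $0<\tau<1$ and $R\ge s^{-2}$,
\begin{equation}\label{light}
E_s^*(\tau,R)\le\frac{\log_2e}{s^2}\bigl(\Phi(s\tau)+o(1)\bigr).
\end{equation}
If $\tau=c/s$ with $c>0$ fixed, then \eqref{light} holds with equality, and
$E_s^*(\tau,R)\le\Eu_s(\tau)+o(s^{-2})$.
\end{theorem}

\begin{remark}
Statements 2 and 3 assert a strict inequality, and the gain may be small. Explicit
gains for $s=2$ are given in Section~\ref{secNum}. We do not know whether
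$\max_\tau\Eu_s(\tau)$ can be exceeded at large rates. Theorem~\ref{thLight} says
nothing about codes that are not light.
\end{remark}

\section{Proofs of the Bounds}

We use natural logarithms and write $A_n=A_n(Q,\tau)\eq\A(n,Q,\tau)\ln2$.

\subsection{Properties of the Function $\A$}

Let $Q<\tau<nQ$ and $y=y_n$. Denote by $B_q$ the product distribution on
$\{0,1\}^n$ with coordinates of mean $q$. Define a distribution $P_n$ on $\{0,1\}^n$ by
\begin{equation}\label{P}
P_n(\x)\eq\frac{Q}{1-y}\,B_{1-y}(\x)+\frac{p-y}{1-y}\,\mathbf 1\{\x=0\}.
\end{equation}
Then $P_n(0)=1-\tau$, every coordinate has mean $Q$, and direct substitution gives
$A_n=\sum_{\x}P_n(\x)\ln(P_n(\x)/B_Q(\x))$. Furthermore,
\begin{equation}\label{affine}
\ln\frac{P_n(\x)}{B_Q(\x)}=A_n+\beta_n\bigl(|\x|-nQ\bigr)
+\lambda_n\bigl(\mathbf 1\{\x=0\}-(1-\tau)\bigr),
\end{equation}
where
$$
\beta_n\eq\ln\frac{(1-y)p}{yQ},\qquad
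\lambda_n\eq\ln\Bigl(1+\frac{p-y}{Qy^n}\Bigr).
$$
Both coefficients have the sign of $p-y$. When the sum for $A_n$ is differentiated,
the term $\sum P_n\,d\ln B_Q$ vanishes, because the coordinates have mean $Q$. Hence
\begin{equation}\label{diff}
dA_n=n\beta_n\,dQ-\lambda_n\,d\tau.
\end{equation}

For $Q\in\I$ we have $1-p^s<\tau<1-p^{s+1}$. Therefore
$$
b\eq p-y_{s+1}>0\qquad\text{and, if $Q>\tau/s$,}\qquad a\eq y_s-p>0.
$$
By~\eqref{diff}, $A_{s+1}$ increases with $Q$ on $\I$, and $A_s$ decreases where it
is finite. At $Q=\tau/s$ we use the limits from the right, so $y_s=1$ and $a=Q$.
Since $A_n=0$ when $y_n=p$, integrating~\eqref{diff} with $Q$ fixed gives
\begin{equation}\label{int}
A_s=Q\int_0^ag_-(u)\,du,\qquad A_{s+1}=Q\int_0^bg_+(u)\,du,
\end{equation}
with the positive integrands
$$
g_-(u)\eq-\ln\Bigl(1-\frac{u}{Q(p+u)^s}\Bigr)S_s'(p+u),\qquad
g_+(u)\eq\ln\Bigl(1+\frac{u}{Q(p-u)^{s+1}}\Bigr)S_{s+1}'(p-u).
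$$
Finally, the equation $S_s(y_s)=S_{s+1}(y_{s+1})$ can be written as
\begin{equation}\label{gap}
\int_0^aS_s'(p+u)\,du+\int_0^bS_{s+1}'(p-u)\,du=p^s.
\end{equation}

\subsection{Proof of Statement 1 of Theorem \ref{thMain}}\label{secEns}

Fix $Q,k,\delta$, and let $T=\tau N+O(1)$. Consider the distribution
$$
\mu(z)\eq Q^{|z|}p^{k-|z|}\Bigl(1+\delta\prod_{i=1}^k(z_i-Q)\Bigr),\qquad z\in\{0,1\}^k.
$$
Since $k\ge2$, its coordinates have mean $Q$. Form a word from
$m\eq\lfloor N/k\rfloor$ independent blocks with distribution $\mu$, followed by
$N-km$ zeros. Condition on the event that its weight differs from $QN$ by at most
$N^{2/3}$. This event has probability at least $1/2$ for large $N$. Draw all
codewords independently in this way.

Let $n\in\{s,s+1\}$. If $n=s$ and $sQ<\tau$, then $n$ codewords cannot cause an
error for large $N$. Otherwise, let $L$ be the product of $P_n(\x)/B_Q(\x)$ over the
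first $km$ rows $\x$ of the matrix formed by $n$ codewords.

For $n=s+1$, an error means that at least $(1-\tau)N-O(1)$ of these rows are zero,
and $\lambda_n>0$. For $n=s$, it means that at most $(1-\tau)N+O(1)$ are zero, and
$\lambda_n<0$. In both cases \eqref{affine} and the weight condition give
$\ln L\ge NA_n-o(N)$.

Before conditioning, the blocks are independent. Expanding the $n$ factors of the
form $1+\delta\prod_i(z_i-Q)$ in each block, we obtain
$$
\Ex L=\Biggl[\sum_{J\subset[n]}\delta^{|J|}
\Bigl(\Ex_{P_n}\prod_{j\in J}(x_j-Q)\Bigr)^k\Biggr]^m=G_n^m,
$$
where the last equality follows from~\eqref{P}. By Markov's inequality, $n$
codewords cause an error with probability at most
$2^nG_n^me^{-NA_n+o(N)}=2^{-N\B_n+o(N)}$. This bounds the ensemble average of the
corresponding probability in~\eqref{err}, for every $t$. Hence some code has
$\e_s(T,X)\le2^{-N\min\{\B_s,\B_{s+1}\}+o(N)}$.

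Now let $\theta\le\tau$ and $N'\eq\lfloor N(1-\tau)/(1-\theta)\rfloor$. Append
$N-N'$ rows of ones to a code of length $N'$. On nonempty sets $\S$, the threshold
$\lfloor\tau N\rfloor$ for the new code acts as the threshold
$\lfloor\tau N\rfloor-(N-N')=\theta N'+O(1)$ for the old one. Applying the preceding
bound with $(N',\theta)$ proves Statement~1.\qed

\subsection{Proof of Statement 2 of Theorem \ref{thMain}}

Call a point $Q\in\I$ with $Q>\tau/s$ \emph{balanced} if $A_s=A_{s+1}$ there. By
monotonicity, this common value is then $\Eu_s(\tau)\ln2$.

\begin{lemma}\label{lemCrit}
If $a>b$ at a balanced point, then $F_s(\tau)>\Eu_s(\tau)$.
\end{lemma}

\begin{proof}
In~\eqref{G}, the terms with $j=0,1,2$ equal $1$, $0$ and
$\binom n2\delta^2Q^k(p-y_n)^k$. Fix $k$ and $\eta>0$, and evaluate $\B_n$ at
$Q+\eta\delta^2$, where $Q$ is the balanced point. By~\eqref{diff}, as $\delta\to0$,
$$
\B_n\ln2=\Eu_s(\tau)\ln2+n\delta^2
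\Bigl(\beta_n\eta-\frac{n-1}{2k}Q^k(p-y_n)^k\Bigr)+O(|\delta|^3).
$$
For odd $k$, the bracket is positive for both $n=s$ and $n=s+1$ if
$$
\frac{s(Qb)^k}{2k\beta_{s+1}}<\eta<\frac{(s-1)(Qa)^k}{2k|\beta_s|}.
$$
As $a>b$, such an $\eta$ exists for every large odd $k$. Then take $\delta>0$ small.
\end{proof}

\begin{lemma}\label{lemBal}
A balanced point exists if $\tau/s\le Q_-$, and also if $\tau\ge1/2$.
\end{lemma}

\begin{proof}
We have $Q_+>\tau/s$, and $A_s=0<A_{s+1}$ at $Q_+$. So it suffices to check that
$A_s>A_{s+1}$ at $\max\{Q_-,\tau/s\}$. If $\tau/s\le Q_-$, this holds because
$A_{s+1}=0$ at $Q_-$.

Let $\tau\ge1/2$. The inequality $\tau/s\le Q_-$ is equivalent to
$(1-(1-\tau/s)^{s+1})/\tau\le1$, whose left side decreases in $\tau$. For $s\ge4$ it
holds at $\tau=1/2$. Indeed, $(7/8)^5>1/2$, and
$(1-\frac1{2s})^{s+1}\ge e^{-(s+1)/(2s-1)}>1/2$ for $s\ge5$.

It remains to treat $s=2,3$ at $Q=\tau/s$. On the ray $\tau=sQ$ the root $y_{s+1}$
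is constant and $A_s=(1-\tau)\ln(1-\tau)-sp\ln p$. Hence
$A_{s+1}-A_s=h(Q)\ln2-C_sQ$, where $C_s$ depends only on $s$. Since $h(Q)/Q$
decreases, we only need to check $\tau=1/2$. There
$(A_s,A_{s+1})=(0.0849\ldots,0.0457\ldots)$ for $s=2$, and
$(A_s,A_{s+1})=(0.1092\ldots,0.0024\ldots)$ for $s=3$.
\end{proof}

Let $\tau\ge1/2$, let $Q$ be balanced, and suppose that $a\le b$. For $0<u\le a$,
put $x=p-u$ and $z=p+u$. Then $z\le y_s<1$ and $x\ge y_{s+1}$, so
\begin{equation}\label{sandwich}
QS_s(z)\le\tau\le QS_{s+1}(x).
\end{equation}
We compare the two factors of $g_+(u)$ with those of $g_-(u)$. By~\eqref{sandwich},
$$
Qz^s-Qx^{s+1}=(Q+u)\,QS_{s+1}(x)-(Q-u)\,QS_s(z)\ge2\tau u\ge u.
$$
Consequently
$$
\Bigl(1+\frac u{Qx^{s+1}}\Bigr)\Bigl(1-\frac u{Qz^s}\Bigr)\ge1,
$$
so the logarithmic factor of $g_+$ is at least that of $g_-$. Next,
\eqref{sandwich} gives $\sum_{i=1}^{s-1}(z^i-x^i)\le x^s$, and hence
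$$
x\bigl(S_s'(z)-S_s'(x)\bigr)\le\sum_{i=1}^{s-1}i(z^i-x^i)<sx^s.
$$
This says that $S_s'(z)<S_s'(x)+sx^{s-1}=S_{s+1}'(x)$.

Thus $g_+>g_-$ on $(0,a]$. By~\eqref{int}, $A_{s+1}>A_s$, a contradiction.
So $a>b$, and Lemma~\ref{lemCrit} applies.\qed

\subsection{Proof of Statements 3 and 4 of Theorem \ref{thMain}}

Put
$$
\phi(z)\eq z\ln z-z+1,\qquad J_i=J_i(\gamma)\eq\int_0^1v^ie^{-\gamma v}\,dv\quad(i=1,2).
$$

\begin{lemma}\label{lemAs}
Let $s\to\infty$ and $\tau\to\tau_0\in[0,1)$. Put $\gamma\eq-\ln(1-\tau_0)$ and
$\Lambda\eq\varlimsup s^2\Eu_s(\tau)\ln2$.
\begin{enumerate}
\item[(i)] If $\tau_0>0$, then $\Lambda\le(1-\tau_0)/(8J_1)$.
\item[(ii)] If $\tau_0=0$ and $s\tau\to c\in(0,\infty]$, then
$\Lambda\le\max\{\Phi(c),\phi(4)/8\}$. If $c=\infty$, then $\Lambda\le1/4$.
\item[(iii)] If $s\tau\to c\in(0,2)$, then $\tau/s\in\I$ for large $s$, and
$s^2A_{s+1}(\tau/s,\tau)\to\Phi(c)$. Hence
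$\varliminf s^2\Eu_s(\tau)\ln2\ge\Phi(c)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The estimates below are uniform over $Q\in\I$ with $Q\ge\tau/s$. We have
$sQ\to\gamma$. For $n\in\{s,s+1\}$ and $p-1/s\le y\le1$, the derivative $S_n'(y)$
has order $s^2$. So \eqref{gap} gives $a+b=O(s^{-2})$. On $[p-b,p+a]$ we therefore
have $y^n\to e^{-\gamma}$ and $S_n'(y)\sim J_1s^2$, and \eqref{gap} becomes
\begin{equation}\label{ab}
a+b\sim\frac{e^{-\gamma}}{J_1s^2}.
\end{equation}

In case (i), $Q_->\tau/s$ for large $s$, and $(a+b)/Q\to0$. By~\eqref{int},
$A_s\sim e^\gamma J_1s^2a^2/2$ and $A_{s+1}\sim e^\gamma J_1s^2b^2/2$. Now use
$\min\{a,b\}\le(a+b)/2$ and~\eqref{ab}.

In cases (ii) and (iii), $J_1=1/2$ and $sQ\sim\tau\to0$. The number
$d\eq(a+b)/Q\sim2/(s\tau)$ is bounded. Write
$$
\ln\Bigl(1+\frac{p-y}{Qy^n}\Bigr)=\ln\frac{1-y}{Q}+\ln\frac{1-QS_n(y)}{y^n}.
$$
The last term vanishes at $y=p$ and has derivative $O(s)$. The term before it has
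modulus at least a constant times $|p-y|/Q$. As $sQ\to0$, the last term is
negligible, and \eqref{int} gives
\begin{equation}\label{pois}
s^2A_s\sim\frac{2\phi(1-a/Q)}{d^2},\qquad
s^2A_{s+1}\sim\frac{2\phi(1+b/Q)}{d^2}.
\end{equation}

Suppose that $\tau/s\in\I$. At $Q=\tau/s$ we have $a=Q$ and $1+b/Q=d$. This forces
$c\le2$, and $s^2A_{s+1}\to c^2\phi(2/c)/2=\Phi(c)$. By monotonicity and continuity,
$A_{s+1}(\tau/s,\tau)$ is the supremum of $\min\{A_s,A_{s+1}\}$ over $Q<\tau/s$. For
finite $c$ we have $sQ_-/\tau=1+(c/2-1+o(1))/s$, so $\tau/s\in\I$ for large $s$ when
$c<2$. This proves (iii) and settles the points $Q<\tau/s$ in (ii).

Let $Q>\tau/s$. The function $r\mapsto\phi(r^2)$ vanishes at $r=1$ together with its
derivative, and its second derivative $4\ln r+4$ increases. Hence
$\phi(r^2)\le\phi(4)(r-1)^2$ for $0\le r\le2$. If $d\le4$, the identity
$(1+d/4)^2-(1-d/4)^2=d$ shows that either $1+b/Q\le(1+d/4)^2$ or
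$1-a/Q\ge(1-d/4)^2$. Therefore
$$
\min\{\phi(1-a/Q),\phi(1+b/Q)\}\le\phi(4)d^2/16.
$$
For $d>4$ the same bound follows from $\phi(1-a/Q)\le1$. If $d\to0$, the minimum is
at most $(1+o(1))d^2/8$, by Taylor's formula. Substitution into~\eqref{pois}
proves~(ii).
\end{proof}

\emph{Thresholds $c/s\le\tau\le0.3$.}
Take $\theta=c_*/s$ in~\eqref{new}. By Lemma~\ref{lemAs}(iii), uniformly in
$\tau\ge c_*/s$,
\begin{equation}\label{pad}
s^2\Eh_s(\tau)\ln2\ge(1-\tau)(\kappa-o(1)).
\end{equation}
Together with Lemma~\ref{lemAs}(ii), this proves Statement~4.

Suppose that Statement~3 fails along a sequence with $s\to\infty$ and
$c/s\le\tau\le0.3$. Pass to a subsequence on which $\tau\to\tau_0$ and
$s\tau\to c'\in[c,\infty]$. We have $\Phi(c')<\kappa$ and
$\phi(4)/8=0.3181\ldots<\kappa$. Also, $1/(8J_1)$ increases with $\tau_0$ and equals
$0.3159\ldots<\kappa$ at $\tau_0=0.3$. So Lemma~\ref{lemAs} gives
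$\Lambda<(1-\tau_0)\kappa$, which contradicts~\eqref{pad}.

\emph{Thresholds $0.3\le\tau\le1/2$.}
Put $\gamma\eq-\ln(1-\tau)$. All estimates are uniform in this range. For large $s$
we have $Q_->\tau/s$, so there is a balanced point $Q=\gamma/s+O(s^{-2})$. Suppose
that $a\le b$. By~\eqref{ab},
$$
V\eq s^2a\le\frac{e^{-\gamma}}{2J_1}+o(1).
$$
For $|y-p|=O(s^{-2})$ we have $S_s'(y)=J_1s^2+O(s)$ and $S_s''(y)=J_2s^3+O(s^2)$.
Also $S_{s+1}'(y)=S_s'(y)+sy^{s-1}$. Let $u=v/s^2$ with $0<v\le V$. The ratios of
the logarithmic factors and of the polynomial factors of $g_+(u)$ and $g_-(u)$ are,
respectively,
$$
1+\frac1s\Bigl(\gamma+2v-\frac{ve^\gamma}{\gamma}\Bigr)+O(s^{-2})
\qquad\text{and}\qquad
1+\frac{e^{-\gamma}-2vJ_2}{sJ_1}+O(s^{-2}).
$$
Thus $g_+(u)/g_-(u)=1+(c_0-c_1v)/s+O(s^{-2})$, where
$$
c_0\eq\gamma+\frac{e^{-\gamma}}{J_1}=\frac{e^{-\gamma}}{J_1}\cdot\frac{e^\gamma-1}{\gamma},
\qquad
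c_1\eq\frac{e^\gamma}\gamma+\frac{2J_2}{J_1}-2.
$$
Since $e^{-\gamma v}$ decreases in $v$, we have $J_2/J_1\le2/3$. Hence
$0<c_1\le e^\gamma/\gamma-2/3$.

Moreover, $g_-(u)=Cv(1+O(1/s))$ with $C>0$ independent of $v$. Therefore
$\int_0^a(g_+-g_-)\,du$ is a positive multiple of
$$
c_0-\frac23c_1V+O(1/s)\ \ge\ \frac{e^{-\gamma}}{3\gamma J_1}
\Bigl(2e^\gamma+\frac{2\gamma}3-3\Bigr)-o(1).
$$
The bracket exceeds $0.09$ for $\tau\ge0.3$. So $A_{s+1}>A_s$ for large $s$, a
contradiction. Hence $a>b$, and Lemma~\ref{lemCrit} applies.

The thresholds $\tau\ge1/2$ are covered by Statement~2.\qed

\subsection{Proof of Theorem \ref{thLight}}

We identify codewords with subsets of $[N]$. The next lemma iterates the
Cauchy--Schwarz argument of the Johnson bound~\cite{j}. We shall apply it in nested
neighbourhoods, as in the argument of Erd\H{o}s and Szekeres~\cite{es}.

\begin{lemma}\label{lemPair}
Let $U,U'$ be independent, identically distributed $v$-subsets of $[N]$. Let
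$0\le r<v-1$ be real, and let $M$ be an integer with $1\le M\le(v-r-1)^2/N$. Then
there is an integer $\xi\ge M+r$ such that
$$
-\ln\Pr\{|U\cap U'|=\xi\}\le\int_{\xi-r}^{\xi}\ln\frac zM\,dz+3\ln N.
$$
\end{lemma}

\begin{proof}
Put $Y\eq|U\cap U'|$, $(Y)_i\eq Y(Y-1)\cdots(Y-i+1)$ and $j\eq\lceil r\rceil$. Then
$$
m_i\eq\Ex(Y)_i=i!\sum_{|D|=i}\Pr\{D\subset U\}^2.
$$
For $|D|=i$ we have
$\sum_{e\notin D}\Pr\{D\cup\{e\}\subset U\}=(v-i)\Pr\{D\subset U\}$. By the
Cauchy--Schwarz inequality, $m_{i+1}\ge(v-i)^2m_i/N\ge Mm_i$ for $i\le j$. In
particular, $m_j\ge M^j$.

Reweight the distribution of $Y$ by $(Y)_j/m_j$. The new mean is
$j+m_{j+1}/m_j\ge j+M$. Since $Y$ is an integer not exceeding $N$, the event
$Y\ge j+M$ has new probability at least $1/N$. Thus some $\xi\ge j+M$ satisfies
$(\xi)_j\Pr\{Y=\xi\}\ge M^j/N^2$. Finally, in $\sum_{i<j}\ln((\xi-i)/M)$ the term
$i=0$ is at most $\ln N$, and the other terms add up to at most the stated integral.
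\end{proof}

Fix $\tau$ and a large $s$, and let $N\to\infty$. Put $T\eq\lfloor\tau N\rfloor$ and
$w\eq\lfloor T/s\rfloor$. Define the \emph{loss} of a family of sets as the sum of
their sizes minus the size of their union. Let $f_n(v,l)$ be the probability that
$n+1$ independent, identically distributed $v$-subsets of $[N]$ have loss at least
$l$, minimized over their common distribution. Clearly $f_n(v,l)=1$ for $l\le0$.

Enlarge the codewords of a light code to weight exactly $w$. If $s+1$ of them have
loss at least $w$, their union has size at most $T$. Sampling indices with
replacement and discarding samples with a repetition, we get
\begin{equation}\label{repl}
\e_s(T,X)\ge f_s(w,w)-(s+1)^2/t.
\end{equation}

Let $U_0,\dots,U_n$ have a distribution that attains $f_n(v,l)$. By Jensen's
inequality, the event that $|U_i\cap U_0|=\xi$ for all $i\ge1$ has probability at
least $\Pr\{|U_1\cap U_0|=\xi\}^n$. Given this event and $U_0$, the sets
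$U_i\setminus U_0$ are independent and identically distributed. Their loss is $n\xi$
less than that of $U_0,\dots,U_n$. Hence
\begin{equation}\label{rec}
f_n(v,l)\ge\Pr\{|U_1\cap U_0|=\xi\}^n\,f_{n-1}(v-\xi,\,l-n\xi).
\end{equation}

\emph{The procedure.} Put
$$
n_0\eq\lceil\sqrt s\rceil,\quad W_n\eq\sum_{i=n_0}^ni,\quad
M\eq\Bigl\lfloor\Bigl(1-\frac3{n_0}\Bigr)^2\frac{w^2}N\Bigr\rfloor,\quad
r_s\eq\max\Bigl\{0,\frac{w+sM}{W_s}-M\Bigr\},
$$
with $W_{n_0-1}=0$. Starting from $f_s(w,w)$, apply~\eqref{rec} for
$n=s,s-1,\dots,n_0$. At step $n$, use the value $\xi_n=M+r_n+d_n$, $d_n\ge0$, given
by Lemma~\ref{lemPair} with $r=r_n$. Stop as soon as the accumulated loss
$\sum n\xi_n$ reaches $w$.

Call step $n$ \emph{regular} if $d_n\le r_nW_{n-1}/n-M$. After a regular step, put
$r_{n-1}\eq r_n-nd_n/W_{n-1}>0$. After the first irregular step, set all later $r_i$
to zero.

Lemma~\ref{lemPair} is applicable at every step. Indeed, until we stop, the current
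size satisfies $v\ge w-w/n_0$. Also $sM\le w$, so $r_n\le r_s\le2w/W_s\le w/n_0$.
Hence $v-r_n-1\ge(1-3/n_0)w$ for large $N$.

To see that the loss reaches $w$, consider the quantity
$\sum_{i>n}i\xi_i+W_n(M+r_n)$. Initially it is at least $w+sM$. Regular steps
preserve it, the first irregular step lowers it by at most $nM\le sM$, and later
steps do not lower it. So we stop at step $n_0$ at the latest.

\emph{The cost.} Put $K(r)\eq\int_0^r\ln(1+z/M)\,dz=M\phi(1+r/M)$. Apart from the
term $3n\ln N$, step $n$ contributes to the bound on $-\ln f_s(w,w)$ at most
$$
C_n\eq n\int_{\xi_n-r_n}^{\xi_n}\ln\frac zM\,dz
=nK(r_n)+n\int_0^{d_n}\ln\Bigl(1+\frac{r_n}{M+z}\Bigr)dz.
$$
At a regular step,
$$
\frac{r_n}{M+z}\le\frac{r_n-nz/W_{n-1}}{M}\qquad\text{for }0\le z\le d_n.
$$
It follows that
$$
C_n\le nK(r_n)+W_{n-1}\bigl(K(r_n)-K(r_{n-1})\bigr)=W_nK(r_n)-W_{n-1}K(r_{n-1}).
$$
At the first irregular step $C_n\le sr_s\ln(w/M)$, and afterwards $C_n=0$. Summing,
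\begin{equation}\label{cost}
-\ln f_s(w,w)\le W_sM\phi(1+r_s/M)+sr_s\ln(w/M)+3s^2\ln N.
\end{equation}

Divide by $N$ and let $N\to\infty$. Then let $s\to\infty$, and write $c=s\tau$.
Uniformly in $\tau$,
$$
\frac{W_sM}{N}\sim\frac{c^2}{2s^2},\qquad
\frac{w+sM}{W_sM}\sim\frac2c+\frac2s.
$$
For $c\ge3$ this gives $r_s=0$. For $c<3$, the first term of~\eqref{cost}
contributes $(\Phi(c)+o(1))/s^2$, by the uniform continuity of $\Phi$. The second
contributes $O(cs^{-3}\ln(s^2/c))=o(s^{-2})$. Since
$R\ln2\ge s^{-2}\ln2$ and $\ln2>\kappa$, the subtracted term in~\eqref{repl} is
negligible. This proves~\eqref{light}.

For $\delta=0$ and $Q<\tau/s$, the codes of Section~\ref{secEns}, without appended
rows, are light for large $N$. Letting $Q\uparrow\tau/s$ and using
Lemma~\ref{lemAs}(iii), we obtain the remaining assertions for $c<2$. For $c\ge2$
they follow from $\Phi(c)=0$.\qed

\section{Numerical Values for $s=2$}\label{secNum}

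For $s=2$, blocks taken from projective planes give sizeable gains at particular
thresholds. Let $\mathcal F$ be a family of subsets of $[k]$ in which any two members
have a union of size at most $T_0$, and let $\tau=T_0/k$. Build every codeword from
independent uniform members of $\mathcal F$. Then a true hypothesis $H_0$ is never
rejected. If $Y$ is the size of the union of three independent members, the Chernoff
bound gives
\begin{equation}\label{plane}
E_2(\tau,R)\ge-\frac1k\log_2\Ex z^{Y-T_0},\qquad 0<z<1,\quad R>0.
\end{equation}

Table~1 uses the lines of the plane of order $3$, the lines of the plane of order
$2$, and the complements of the latter. The generating functions are found by
counting triples of lines that are all equal, contain exactly two equal lines, form
a triangle, or are distinct and concurrent. We evaluate them at $z=0.415$, $0.41$ and
$0.437$, respectively. The balanced point $Q$ and $\Eu_2(\tau)$ are rounded, and the
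last column is rounded down.

\begin{table}[ht]
\caption{Lower bounds on $E_2(\tau,R)$}
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$\tau$ & $\Ex z^{Y-T_0}$ & $Q$ & $\Eu_2(\tau)$ & Bound \eqref{plane}\\
\hline
$7/13$ & $(z^{-3}+36+108z^2+24z^3)/169$ & $0.2785$ & $0.075$ & $\mathbf{0.097}$\\
$5/7$ & $(z^{-2}+18+24z+6z^2)/49$ & $0.4068$ & $0.056$ & $\mathbf{0.070}$\\
$6/7$ & $(z^{-2}+24+24z)/49$ & $0.5538$ & $0.038$ & $\mathbf{0.043}$\\
\hline
\end{tabular}
\end{center}
\end{table}

\end{document}
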